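\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\h}{\mathsf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Bin}{\mathsf{Bin}}
\allowdisplaybreaks

\begin{document}
\title{Degrees of Freedom of Interfering Bursty Multiple Access Channels with Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $G$ bursty multi-antenna Gaussian multiple access channels, called cells, that share one band. Every user is heard in every cell. Each cell may have a relay, whose transmissions reach only its own receiver. Traffic is i.i.d.\ across cells and time, may be arbitrarily correlated within a cell, and activates each user with probability strictly between zero and one. For almost all channel gains, known to all nodes, we characterize the cell-averaged degrees of freedom (DoF) region in the limit of many cells. It is the union, over $r\in[0,1]$, of the cut-set regions of an isolated cell in which the users' dimensions are scaled by $r$ and the receive dimensions by $1-r$. The converse shows that random activity makes the interference essentially memoryless, whatever codes are used. It holds even if the users know all past activity and the current activity of their own cell. In this limit, a relay increases the sum DoF if and only if the load of a cell fluctuates. We also obtain exact results for finite networks whose users know only their own activity. We find the sum DoF of the single-antenna $G$-user bursty interference channel for every $G$. The formula extends to single-antenna users with $\nu$ receive antennas per cell when $G\ge2\nu+1$, provided that relays are absent or traffic is light.
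\end{abstract}

\section{Introduction}

Relays do not increase the degrees of freedom (DoF) of fully connected single-antenna interference networks whose transmitters are always on \cite{CJ09}. Kim, Mohajer and Suh \cite{KMS} showed that a relay does help in a multiple access channel (MAC) with bursty users, because it can carry observations from crowded slots to idle ones. They found the DoF region of this channel and expected similar benefits in other bursty networks.

Their channel has one receiver. The sensor and device-to-device systems that motivate it have many receivers in the same band. A slot that is idle in one cell is then filled with interference from the others, and the cut-set bound is no longer tight. We ask what DoF a bursty cell can attain in such a network, how much a relay adds, and whether coding or feedback could take the relay's place.

\subsection{Example and Key Idea}

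\begin{example}
Let each of many cells contain one user, active with probability $p\le\frac12$, and let all nodes have one antenna. In isolation a cell has $p$ DoF, and a relay is useless. In the network, interference alignment lets every user send $r$ DoF per active slot while all interference occupies $r$ DoF at each receive antenna.
\begin{itemize}
\item Without a relay, signal and interference must fit in one antenna. This gives $r=\frac12$ and $p/2$ DoF per cell.
\item With a relay, take $r=\frac23$. The receiver and the relay each obtain one third of a DoF free of interference. The relay delivers its third when the user is idle. This gives $2p/3$ DoF per cell.
\end{itemize}
\end{example}

Both values turn out to be optimal as the number of cells grows. The difficulty in proving this is that a receiver observes pure interference in all its idle slots. If the interference had redundancy across time, these observations would help to cancel it in the busy slots, and coding would do the relay's job. Such redundancy is easy to create when the interferers are always on: a sum of words from a linear code is again a codeword.

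Burstiness rules this out. In a large network, the total interference reveals almost nothing about a typical user. Given the past, that user may or may not transmit next, so the next interference symbol reveals almost nothing about it \emph{in both cases}. Comparing the two cases shows that the interference is nearly memoryless, once it is conditioned on side information of negligible rate. The problem then reduces to a single slot.

\subsection{Main Contribution}

Theorem~\ref{thm:region} gives the cell-averaged DoF region in the limit of many statistically identical cells with local relays. It covers all antenna numbers, all numbers of users per cell, and all correlations among the bursty users of a cell. The result is new even without relays, where the model is the ordinary cellular uplink with bursty users. From it we determine when a relay helps in this limit and how many antennas it needs to remove the whole cost of burstiness.

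Theorem~\ref{thm:finite} gives an exact sum DoF for finitely many cells, each with one single-antenna user. In particular it determines the sum DoF of the single-antenna bursty interference channel (IC) without feedback, for every number of users and every common activity probability. Its converse uses a second argument, which exchanges the activity pattern of an interferer with that of the desired user.

\subsection{Practical Implications}

In the many-cell limit, neither feedback of past activity nor carrier sensing within a cell enlarges the DoF region. A single-antenna relay enlarges it whenever the load fluctuates. These are high-power statements, and the schemes require precise knowledge of the channel gains.

\subsection{Related Work}

The closest work is \cite{KMS}, which treats one cell. The two-user bursty IC was studied by Wang and Diggavi \cite{WD}, and with a shared relay by Kim, Wang and Suh \cite{KWS}. Yeh and Wang \cite{YW} considered a $2\times2$ X channel with bursty links. Large networks with random activity have been analyzed under joint decoding by all base stations \cite{SSPS} and under local connectivity with link erasures \cite{EV}. We know of no earlier DoF characterization for three or more fully interfering bursty cells or user pairs.

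For always-on users, the $G$-user IC has $G/2$ DoF \cite{CJ08}. Suh and Tse \cite{ST} brought alignment to cellular networks. Sridharan and Yu \cite{SY} showed that sufficiently many cells, each with $K$ users of $M$ antennas and an $N$-antenna receiver, have $KMN/(KM+N)$ DoF per cell. Theorem~\ref{thm:region} tends to this value as the activity probability tends to one.

Our schemes combine known tools: real interference alignment \cite{MGMK}, noisy network coding \cite{NNC} as applied in \cite{KMS}, rate splitting \cite{HK}, and the energy method for projections \cite{Kaufman}. See \cite{WSV} for the connection between DoF and dimension. One converse step groups transmitters and receivers into a square system, as in \cite{GMK,SY}. The use of low-rate side information to remove dependence resembles \cite{Montanari}, and choosing a scale at which entropy stops growing is familiar from work on sums of random variables \cite{Hochman}.

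\section{Problem Formulation}

There are $G$ cells. Each has $K$ users, a receiver with $N\ge1$ antennas, and a full-duplex relay with $L\ge0$ antennas. Put $\nu=N+L$ and $[K]=\{1,\dots,K\}$. User $k$ of cell $g$ has $M_k$ antennas and an independent message $W_{gk}$ for receiver $g$. For $A\subseteq[K]$, write $M_A=\sum_{k\in A}M_k$.

The set $\cA_{gt}\subseteq[K]$ of active users of cell $g$ at time $t$ has law $\mathsf P$, independently over $g$ and $t$. We write $\cA$ for a set with this law, and assume only that
\[
0<p_k:=\Pr(k\in\cA)<1\qquad\text{for all }k.
\]
Let $S_t=(\cA_{gt})_g$. An inactive user has input $X_{gkt}=0$. The users produce at the $\nu$ receive antennas of cell $l$ the signal
\[
D_{lt}=\sum_{g,k}\bH_{l,gk}X_{gkt}+Z_{lt},
\]
where the noises $Z_{lt}\sim\mathcal{CN}(0,\mathbf I_\nu)$ are independent. The relay observes the last $L$ coordinates $Y_{Rlt}$ of $D_{lt}$. The receiver observes
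\[
Y_{lt}=\Pi_ND_{lt}+\mathbf F_lX_{Rlt},
\]
where $\Pi_a$ keeps the first $a$ coordinates and $X_{Rlt}$ is the relay's input. Thus a relay hears all users but is heard only by its own receiver, as for a low-power relay placed near that receiver. For $G=1$ this is the channel of \cite{KMS}.

Every input has expected power at most $P$ in every slot. The channel matrices are constant and known to all nodes. Entries of $\bH_{l,gk}$ with $g\ne l$ are called \emph{cross gains}. The receivers know $S^n$, and $X_{Rlt}$ is a function of $(Y_{Rl}^{t-1},S^t)$. We consider two classes of encoders.
\begin{itemize}
\item A \emph{local} encoder uses its message and its own past and present activity, as in \cite{KMS}.
\item An \emph{informed} encoder has the form $X_{gkt}=f_{gkt}(W_{gk},S^{t-1},\cA_{gt})$. This includes the state feedback of \cite{KWS}.
\end{itemize}
A tuple $(d_{gk})$ is achievable if it lies in the closure of the set of limits of $(R_{gk}/\log P)$, with rates in the capacity region and $P\to\infty$. Its \emph{cell average} is $\bar d_k=\frac1G\sum_gd_{gk}$. Limits in $G$ are taken after the limit in $P$.

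\section{Main Results}

For $r\in[0,1]$ and $\cK\subseteq[K]$, define
\begin{equation}\label{eq:Phi}
\Phi_r(\cK)=\min\Big[\,\E\min\big(rM_{\cA\cap\cK},\,(1-r)(N+L)\big),\ \ \E\min\big(rM_{\cA\cap\cK}+L,\,(1-r)N\big)\Big],
\end{equation}
and let
\[
\mathcal D^*=\bigcup_{r\in[0,1]}\Big\{d\in\mathbb R_+^K:\ \sum_{k\in\cK}d_k\le\Phi_r(\cK)\ \text{ for all }\cK\subseteq[K]\Big\}.
\]

\begin{theorem}\label{thm:region}
There are constants $c$ and $G_0$, depending only on $K$, $\mathsf P$ and the antenna numbers, such that the following hold for Lebesgue-almost all channel matrices.
\begin{itemize}
\item[(a)] For every $G$ and every $d\in\mathcal D^*$, all cells can achieve $d$ simultaneously with local encoders.
\item[(b)] For $G\ge G_0$ and every tuple achievable with informed encoders, there is $r\in[0,1]$ such that
\[
\sum_{k\in\cK}\bar d_k\le\Phi_r(\cK)+\frac{c}{\log\log G}\qquad\text{for all }\cK\subseteq[K].
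\]
\end{itemize}
Hence, for either class of encoders, the cell-averaged DoF region converges to $\mathcal D^*$ as $G\to\infty$.
\end{theorem}

\begin{IEEEproof}
For (a), all users draw symbols from one constellation that aligns in every other cell. The relay quantizes with a distortion shaped like this constellation, so that it spends no DoF on describing interference. For (b), we construct side information under which the interference is nearly memoryless, and then apply the two cuts slot by slot. Appendices~\ref{app:ach} and~\ref{app:conv} give the full proofs.
\end{IEEEproof}

Deleting the factors $r$ and $1-r$ from (\ref{eq:Phi}) gives the isolated-cell region of \cite{KMS}. The entire effect of the other cells is captured by one number, common to all users and all activity patterns.

In a finite network, a receiver can also decode part of the interference. The next theorem accounts for this exactly.

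\begin{theorem}\label{thm:finite}
Let each cell have one single-antenna user, with a local encoder and activity probability $p\in(0,1)$. Suppose that $G=\nu+1$ or $G\ge2\nu+1$, and that $L=0$ or $Gp\le\min(L,N)$. Put
\[
q=\Pr\big(\Bin(G-1,p)\ge\nu\big),\qquad \Delta=\E\big(\Bin(G-1,p)-\nu\big)^+.
\]
For almost all channel matrices, the sum DoF of the network equals
\begin{equation}\label{eq:finite}
Gp-Gpq\,\frac{\Delta+\nu pq}{\Delta+G\nu pq}.
\end{equation}
For $N=1$ and $L=0$, this covers every $G\ge2$ and every $p\in(0,1)$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:finite}.
\end{IEEEproof}

\section{Relaying Gains and Their Scalability}

Let $\mathsf{DoF}(L)$ be the largest coordinate sum in $\mathcal D^*$, that is, the limiting sum DoF per cell. Call $M_\cA$ the \emph{load}. Let $\lambda$ be its mean, and let $\lambda_-$ and $\lambda_+$ be its smallest and largest values of positive probability.

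\begin{corollary}\label{cor:gain}
We have $\mathsf{DoF}(L)=\max_r\Phi_r([K])$. Moreover:
\begin{itemize}
\item[(i)] $\mathsf{DoF}(L)\le\lambda N/(\lambda+N)$, with equality if and only if
\begin{equation}\label{eq:pool}
L\ge N\max\Big(\frac{\lambda_+-\lambda}{\lambda},\ \frac{\lambda-\lambda_-}{\lambda+N}\Big).
\end{equation}
\item[(ii)] For $L\ge1$, we have $\mathsf{DoF}(L)>\mathsf{DoF}(0)$ if and only if the load is not constant.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

\subsection{The Number of Relay Antennas}

The bound in (i) is the DoF of a cell with constant load $\lambda$. Condition (\ref{eq:pool}) therefore says when burstiness costs nothing beyond its effect on the mean load. If $M_k=M$ and $p_k=p$ for all $k$, it holds as soon as
\begin{equation}\label{eq:enough}
L\ge N\max\big(1,(1-p)/p\big),
\end{equation}
regardless of $K$ and $M$. Part (ii) applies even when $KM\le N$, where the relay of an isolated cell is useless.

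\subsection{Correlated Traffic}

Keep $M_k=M$ and $p_k=p$, and assume (\ref{eq:enough}). Then $\mathsf{DoF}(L)$ does not depend on the correlation among the users. Any concave $f$ with $f(0)=0$ satisfies $\E f(|\cA|)\ge pf(K)$, so fully dependent traffic minimizes $\mathsf{DoF}(0)$. It therefore maximizes the relaying gain among all traffic laws with these marginals, and the maximum is
\[
\frac{\lambda N}{\lambda+N}-\frac{\lambda N}{KM+N}.
\]
For an isolated cell, \cite{KMS} made the corresponding comparison between dependent and independent traffic.

\subsection{The Number of Cells}

Take $N=1$ and $L=0$ in Theorem~\ref{thm:finite}. Three users with $p=\frac12$ have exactly $87/88$ DoF. Decoding all messages gives $7/8$, and alignment at $r=\frac12$ gives $3/4$. For fixed $p$ and growing $G$, (\ref{eq:finite}) equals $Gp/2+(1-p)/4+o(1)$. At $p=1/G$ it tends to $1-e^{-1}+e^{-2}\approx0.77$, and single-antenna relays raise this limit to about $0.96$.

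\section{Conclusion}

We found the limiting DoF region of many interfering bursty MACs with local relays, and the exact sum DoF of a family of finite bursty ICs. In the many-cell limit, coding across time cannot average out fluctuations of the load, while a relay can. Our results do not cover relays that are heard in other cells, or users that know the current activity of other cells. Theorem~\ref{thm:finite} leaves open the range $\nu+2\le G\le2\nu$ and heavier traffic with relays. We do not claim that the convergence rate in Theorem~\ref{thm:region} is sharp.

\appendices

\section{Conventions}

For a vector $U$ with $a$ complex coordinates, put $\h(U|V)=h(U|V)-a\log\pi e$. The letters $Z,Z',\hat Z$ denote independent standard Gaussian noises. \emph{All entropies, informations and independence statements are conditional on the traffic states}, and entropies are averaged over the states unless we say that these are fixed. Terms $O(1)$ and $O(n)$ may depend on the network, but not on $P$ or on the code. In converses, $n$ is large enough that the Fano terms are at most $n$. We assume that all square submatrices of the overall user channel matrix and of each $\mathbf F_l$ are invertible, which holds almost everywhere.

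We use three elementary facts.
\begin{itemize}
\item[(F1)] $\h(U+Z|V)=I(U;U+Z|V)\ge0$. This is at most $a\log P+O(1)$ if $U$ has power $O(P)$ and lies in a fixed $a$-dimensional subspace.
\item[(F2)] For a fixed matrix $\mathbf A$, $\h(\mathbf AU+Z'|V)\le\h(U+Z|V)+O(1)$ per slot. Indeed, $I(U;\mathbf AU+Z'|U+Z,V)\le\h(Z'-\mathbf AZ)$.
\item[(F3)] Adding a conditionally independent summand cannot decrease a conditional entropy.
\end{itemize}
Conditioning on a positive-probability event determined by $S_t$ keeps all powers at time $t$ of order $O(P)$.

\section{Proof of Theorem~\ref{thm:region}(a)}\label{app:ach}

Fix $r\in(0,1)$ and $\epsilon>0$. It suffices to let $P$ run through the powers of two. Say that a finitely supported scalar $U=U_P$ with $|U|\le\sqrt P$ has \emph{type} $\theta\in[0,1]$ if, uniformly in $z\in\mathbb C$ and $y\in[0,1]$,
\[
\Pr\big(|U-z|\le P^{y/2}\big)=O\big(P^{\epsilon-\min(\theta,1-y)}\big).
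\]
A uniform Gaussian integer in a disc of radius proportional to $\sqrt P$ has type $1$. All constellations below are scaled by a small constant to meet the power constraints.

\begin{lemma}\label{lem:const}
For almost all cross gains there is a set $\cC=\cC_P\subset\mathbb C$ containing $0$ with two properties. The uniform law on $\cC$ has type $r$. The sums $v_0+\sum_ih_iv_i$, where $h_i$ runs over the cross gains and $v_0,v_i\in\cC$, take $O(P^r)$ values.
\end{lemma}

\begin{IEEEproof}
This is the construction of \cite{MGMK}. Let $\xi\in\mathbb R^u$ list the real and imaginary parts of the cross gains. There are $J=(b+1)^u$ monomials $\xi^\alpha$ with all exponents at most $b$. The theorem of Kleinbock and Margulis \cite{KM} implies that, for almost every $\xi$ and every $b$, there is $c_1>0$ with
\[
\Big|\sum_\alpha a_\alpha\xi^\alpha\Big|\ge c_1\|a\|_\infty^{-J}\qquad\text{for all nonzero }a\in\mathbb Z^J.
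\]
Put $\kappa=\lfloor P^{r/(2J)}\rfloor$. Let $\cC$ consist of the numbers $c_2\kappa^{-1}\sqrt P\sum a_\alpha\xi^\alpha$, where all exponents are less than $b$ and the $a_\alpha$ are Gaussian integers with both parts in $[-\kappa,\kappa]$.

The set has at least $P^{rb^u/J}$ points, whose squared distances are at least a constant times $P^{1-r-r/J}$. Counting points in a disc shows that it has type $r$ once $b$ is large. The sums in the statement have exponents at most $b$ and coefficients $O(\kappa)$. They take $O(\kappa^{2J})=O(P^r)$ values.
\end{IEEEproof}

\begin{lemma}\label{lem:proj}
Let $U\in\mathbb C^b$ and $U'\in\mathbb C^a$ have mutually independent coordinates whose types sum to $\Theta$, where $b=0$ is allowed. Let $\mathbf A$ be an invertible $a\times a$ matrix. For almost every $\bH\in\mathbb C^{a\times b}$ and all large $P$,
\[
\h(\bH U+\mathbf AU'+Z)\ge\big(\min(a,\Theta)-O(\epsilon)\big)\log P.
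\]
\end{lemma}

\begin{IEEEproof}
Let $f$ be the density of the sum. Its entropy is at least $-\log\int f^2$, and
\[
\int f^2=(2\pi)^{-a}\,\E\exp\big(-\tfrac12\|\bH\tilde U+\mathbf A\tilde U'\|^2\big),
\]
where $(\tilde U,\tilde U')$ is the difference of two independent copies of $(U,U')$. Integrate the exponential over $\bH$ in a fixed ball. If $R\le\max(1,\|\tilde U\|)<2R$, the integral is $O(R^{-2a})$. It is $O(P^{-a})$ unless $R\le\sqrt P$ and $\|\tilde U'\|=O(R\log P)$.

By the definition of type, the remaining contribution of $R=P^{y/2}$ is at most $P^{O(\epsilon)-\psi(y)}$, where
\[
\psi(y)=ay+\sum_i\min(\theta_i,1-y)
\]
and the $\theta_i$ are the types of all $a+b$ coordinates. The function $\psi$ is concave, with $\psi(0)=\Theta$ and $\psi(1)=a$. Summing over dyadic $R$ bounds the integral of $\int f^2$ over the ball by $P^{O(\epsilon)-\min(a,\Theta)}$. Markov's inequality and the Borel--Cantelli lemma finish the proof.
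\end{IEEEproof}

We use noisy network coding \cite{NNC} in the form of \cite[Lemma~2]{KMS}. Consider a memoryless MAC with a relay, with states known at the receiver. Choose independent source inputs $X=(X_k)$, an independent relay input $X_R$, and a test channel from $Y_R$ to $\hat Y$. Then i.i.d.\ random codebooks have vanishing average error if every nonempty set $\cK$ of sources satisfies
\begin{equation}\label{eq:nnc}
\sum_{k\in\cK}R_k<\min\Big[I(X_\cK;Y,\hat Y|X_{\cK^c},X_R),\ \ I(X_\cK,X_R;Y|X_{\cK^c})-I(Y_R;\hat Y|X,X_R,Y)\Big].
\end{equation}
For $L=0$ this is the usual MAC bound.

Let every user antenna send independent uniform symbols of $\cC$ when active. Let the relay antennas send independent symbols of type $1$. Averaged over the codebooks of the other cells, the interference is i.i.d.\ in time, so (\ref{eq:nnc}) applies to each cell. Let $(\Xi_N,\Xi_L)$ be uniform on $\cC^N\times\cC^L$, and choose
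\[
\hat Y=Y_R+\Xi_L+\hat Z.
\]
At each antenna, the interference plus a symbol of $\cC$ takes $O(P^r)$ values. Hence
\[
I(Y_R;\hat Y|X,X_R,Y)\le Lr\log P+O(1)-\h(\Xi_L+\hat Z)=O(\epsilon)\log P.
\]

The other two informations can only decrease if the receiver adds $\Xi_N$ to $Y$. After this addition, the entropy of $a$ outputs given the cell's inputs is at most $ar\log P+O(1)$. To bound the unconditioned entropy, discard the interference by (F3). Then apply Lemma~\ref{lem:proj}, with $U'$ the added symbols and $\bH$ the relevant gains within the cell. When the active set is $A$, the two informations divided by $\log P$ are at least
\[
\min(\nu,\ rM_{A\cap\cK}+r\nu)-r\nu\qquad\text{and}\qquad\min(N,\ rM_{A\cap\cK}+L+rN)-rN,
\]
up to $O(\epsilon)$. Averaging over $A$ gives (\ref{eq:Phi}).

The set $\cC$ depends only on the cross gains, so Fubini's theorem gives these bounds for almost all channels. Taking rational $r$ and $\epsilon$, and then the closure, proves (a). \hfill$\blacksquare$

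\section{Proof of Theorem~\ref{thm:region}(b)}\label{app:conv}

Fix a code with informed encoders. Call a quantity \emph{negligible} if it is at most $c'n\log P/\log\log G+O(n)$, where $c'$ depends only on $K$, $\mathsf P$ and the antenna numbers. A single index $j$ denotes a user $(g,k)$.

\subsection{Choosing a Subnetwork}

For a set $\cR$ of cells and $l\notin\cR$, let
\[
B_{lt}[\cR]=\sum_{g\in\cR}\sum_k\bH_{l,gk}X_{gkt}+Z_{lt}.
\]
Let $\varphi(a)$ be the average of $\h(B_l^n[\cR])$ over $l$ and over $|\cR|=a$. By (F1) and (F3), $\varphi$ is nondecreasing and lies between $0$ and $\nu n\log P+O(n)$.

Put $s_1=\lceil\log G\rceil$ and $s_{i+1}=s_i^5$. The number of terms below $G/2$ is of order $\log\log G$. Some term $s$ therefore satisfies $s^5\le G/2$ and
\begin{equation}\label{eq:scale}
\varphi(s^5-1)-\varphi(s-1)\ \text{ is negligible.}
\end{equation}
Take $G_0$ large enough that $s\ge K+\nu+\max_kM_k$.

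Choose uniformly at random a set $\cS$ of $s$ cells and, for each user $j$ of these cells, a set $\cR_j$ of $s^3$ cells, with all these sets disjoint. Write $B_l=B_l[\cS\setminus\{l\}]$ for $l\in\cS$. We compute all entropies for a fixed choice, and average over the choice afterwards.

\subsection{Side Information That Removes Memory}

Let $l\in\cS$, and let $j$ be a user of a cell in $\cS\setminus\{l\}$. Generate a copy $Q_{jl}$ of $B_l[\cR_j]$ from the true traffic states, fresh messages and fresh noise. Do this independently for all such pairs $(j,l)$, and put
\[
V_{jlt}=\bH_{l,j}X_{jt}+Q_{jlt}.
\]
Let $V$ collect all these processes, and let $V_l$ collect those with index $l$. Each process involves just one true message. Hence \emph{the true messages remain independent given $V^{t-1}$}.

Define
\[
\Lambda=\sum_{j,l}I(W_j;V_{jl}^n),\qquad \mu_{lt}=I(B_{lt};B_l^{t-1}|V^{t-1}).
\]
The processes $V_{jl}$ are independent given the true messages, so the information between $V^n$ and all true messages and noises is at most $\Lambda$.

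\begin{lemma}\label{lem:memory}
The averages of $\Lambda$ and of $\frac1s\sum_{l\in\cS}\sum_t\mu_{lt}$ over the random choice are negligible.
\end{lemma}

\begin{IEEEproof}
Let $j$ lie in cell $g$, and let $W_g$ denote all messages of that cell. By (F3),
\[
I(W_j;V_{jl}^n)\le\h(B_l^n[\cR_j\cup\{g\}])-\h(B_l^n[\cR_j])=I(W_g;B_l^n[\cR_j\cup\{g\}]).
\]
Given $l$ and $\cR_j\cup\{g\}$, the cell $g$ is uniform in this set. Since the cells have independent messages, the last information averages to at most $(\nu n\log P+O(n))/s^3$. There are at most $Ks^2$ pairs, and $s\ge\log G$. This proves the claim for $\Lambda$.

We now use burstiness. For fixed states, $I(W_j;Q_{jlt}|V_{jl}^{t-1})$ depends only on $S^{t-1}$ and on the time-$t$ states of the cells in $\cR_j$. Independently of these, user $j$ is inactive at time $t$ with probability at least $\gamma:=1-\max_kp_k>0$. In that case $V_{jlt}=Q_{jlt}$. The chain rule gives
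\begin{equation}\label{eq:flip}
\gamma\sum_tI(W_j;Q_{jlt}|V_{jl}^{t-1})\le\sum_tI(W_j;V_{jlt}|V_{jl}^{t-1})=I(W_j;V_{jl}^n).
\end{equation}

Put $Q_l=\sum_jQ_{jl}$. Since the pairs $(W_j,Q_{jl})$ are independent over $j$,
\begin{align*}
\h(B_{lt}|V^{t-1})&\le\h(B_{lt}|Q_{lt},V_l^{t-1})+I(B_{lt};Q_{lt}|V_l^{t-1})\\
&\le\h(B_{lt}+Q_{lt}|V_l^{t-1})+\sum_jI(W_j;Q_{jlt}|V_{jl}^{t-1}).
\end{align*}
The first term on the last line is unchanged if we also condition on $Z_l^{t-1}$. The conditioning then determines the past of $B_l+Q_l=\sum_jV_{jl}+Z_l$. Summing over $t$ and using (\ref{eq:flip}), we obtain
\[
\sum_t\h(B_{lt}|V^{t-1})\le\h(B_l^n+Q_l^n)+\Lambda/\gamma.
\]
On the other hand,
\[
\sum_t\h(B_{lt}|B_l^{t-1},V^{t-1})\ge\h(B_l^n|V^n)\ge\h(B_l^n)-\Lambda.
\]
Subtraction yields
\[
\sum_t\mu_{lt}\le\h(B_l^n+Q_l^n)-\h(B_l^n)+(1+1/\gamma)\Lambda.
\]
The process $B_l+Q_l$ has the law of the interference from a uniformly chosen set of $(s-1)(1+Ks^3)\le s^5-1$ cells, except for a larger noise variance, which costs $O(n)$. The entropy difference thus averages to at most $\varphi(s^5-1)-\varphi(s-1)+O(n)$. Now apply (\ref{eq:scale}).
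\end{IEEEproof}

\subsection{The Interference in One Slot}

For $k\in A$ with $\mathsf P(A)>0$, and for $a\in\{N,\nu\}$, define
\begin{gather*}
x_{gkt}^A=\h\big(f_{gkt}(W_{gk},S^{t-1},A)+Z\,\big|\,V^{t-1}\big),\qquad e_{lt}^a=\h(\Pi_aB_{lt}|V^{t-1}),\\
\rho_t=\max_{k,A}\ \frac1{sM_k}\sum_{g\in\cS}x_{gkt}^A.
\end{gather*}
By (F1), $0\le\rho_t\le\log P+O(1)$. Conditioning on a value of $S_t$ does not change $x_{gkt}^A$, and conditioning on a value of $\cA_{lt}$ does not change $e_{lt}^a$.

\begin{lemma}\label{lem:slot}
For a constant $c''$ depending only on $K$, $\mathsf P$ and the antenna numbers,
\[
\frac1s\sum_{l\in\cS}e_{lt}^a\ge(1-c''/s)\,a\rho_t-O(1).
\]
\end{lemma}

\begin{IEEEproof}
Let $(k,A)$ attain the maximum in $\rho_t$. Choose a uniform set $\mathcal L$ of $M_k$ cells of $\cS$. With probability at least $1-c''/s$, at least $a$ of the remaining cells of $\cS$ have active set $A$ at time $t$. On this event choose a uniform set $\cJ$ of $a$ of them. Given the event, $\cJ$ is a uniform $a$-subset of $\cS$ and is independent of $S^{t-1}$.

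Fix states in the event. The channel from the users $(g,k)$, $g\in\cJ$, to the first $a$ antennas of the cells in $\mathcal L$ is an invertible $aM_k\times aM_k$ matrix. Remove all other users by (F3), and invert this matrix by (F2). Conditional independence of the users gives
\[
\sum_{l\in\mathcal L}\h(\Pi_aB_{lt}|V^{t-1})\ge\h\big((\Pi_aB_{lt})_{l\in\mathcal L}\big|V^{t-1}\big)\ge\sum_{g\in\cJ}\h(X_{gkt}+Z|V^{t-1})-O(1).
\]
Outside the event, the left side is nonnegative. Average over the states, $\mathcal L$ and $\cJ$, and divide by $M_k$.
\end{IEEEproof}

\subsection{The Two Cuts}

Fix $l\in\cS$ and $\cK\subseteq[K]$. Let $W$ be the messages of the users $(l,k)$, $k\in\cK$. Let $W'$ be the other messages of cell $l$ together with all messages outside $\cS$. Put $U_t=\sum_{k\in\cK}\bH_{l,lk}X_{lkt}$, and consider either of the observations
\begin{align*}
\tilde Y_t&=U_t+B_{lt},&&\text{with }(a,b)=(\nu,0),\\
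\tilde Y_t&=\Pi_N(U_t+B_{lt})+\mathbf F_lX_{Rlt},&&\text{with }(a,b)=(N,L).
\end{align*}
Given $W'$, each determines $Y_l^n$; in the first case the relay's inputs can be computed from the observation. Fano's inequality and the chain rule give
\begin{equation}\label{eq:fano}
n\sum_{k\in\cK}R_{lk}-n\le I(W;\tilde Y^n,V^n|W')\le\sum_tI(W;\tilde Y_t|\tilde Y^{t-1},V^{t-1},W')+\Lambda.
\end{equation}
Here each term $I(W;V_t|\tilde Y^t,V^{t-1},W')$ was bounded by the information, given $V^{t-1}$, between $V_t$ and all true messages and noises. These bounds sum to at most $\Lambda$.

The triple $(W,W',B_l^{t-1})$ determines $\tilde Y^{t-1}$, $U_t$ and $X_{Rlt}$. Also, $(W,W')$ is independent of $B_l$ given $V^{t-1}$. Therefore
\[
\h(\tilde Y_t|\tilde Y^{t-1},V^{t-1},W,W')\ge\h(\Pi_aB_{lt}|B_l^{t-1},V^{t-1})\ge e_{lt}^a-\mu_{lt}.
\]

Next condition on $\cA_{lt}=A$. By data processing and (F2),
\[
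\h(\Pi_a(U_t+B_{lt})|V^{t-1})-e_{lt}^a=I(U_t;\Pi_a(U_t+B_{lt})|V^{t-1})\le\sum_{k\in A\cap\cK}x_{lkt}^A+O(1).
\]
Adding $\mathbf F_lX_{Rlt}$ raises the entropy by at most $L\log P+O(1)$. Indeed, the component orthogonal to the range of $\mathbf F_l$ is unchanged, and by (F1) the conditional entropy of the other component lies between $0$ and $L\log P+O(1)$. We also have $\h(\tilde Y_t)\le a\log P+O(1)$. The $t$-th term of (\ref{eq:fano}) is thus at most
\[
\sum_A\mathsf P(A)\min\Big(\sum_{k\in A\cap\cK}x_{lkt}^A+b\log P,\ \ a\log P-e_{lt}^a\Big)+\mu_{lt}+O(1).
\]

Average over $t$, over $l\in\cS$ and over the random choice of cells. Let $r$ be the average of $\rho_t/\log P$, truncated at $1$. This number depends on neither $\cK$ nor the cut. Concavity of the minimum and Lemmas~\ref{lem:memory} and~\ref{lem:slot} give
\[
\frac1G\sum_g\sum_{k\in\cK}R_{gk}\le\Big(\E\min\big(rM_{\cA\cap\cK}+b,\ (1-r)a\big)+\frac c{\log\log G}\Big)\log P+O(1).
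\]
Letting $P\to\infty$ along a subsequence on which $r$ converges proves (b). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Put $m=G-1$ and $q_a=\Pr(\Bin(a,p)\ge\nu)$, so that $q=q_m$. Adding one Bernoulli variable at a time gives
\begin{equation}\label{eq:bin}
\Delta=p\sum_{a=\nu}^{m-1}q_a\le(m-\nu)pq,\qquad\E\min(\Bin(G,p),\nu)=Gp-\Delta-pq.
\end{equation}
Consider one cell, labelled $0$. Let $\cM$ be the set of its $m$ interferers, and let $v_j\in\mathbb C^\nu$ be the channel from user $j$ to its antennas.

\subsection{Achievability}

Define $r$, the per-user DoF $d$, and its common part $d_c$ by
\[
1-r=\frac{mpq}{\Delta+G\nu pq},\qquad d=p(1-q)+pq\nu(1-r),\qquad d_c=d-pr.
\]
Then $Gd$ equals (\ref{eq:finite}), and (\ref{eq:bin}) gives $r\le\nu(1-r)<1$. With $\omega=\E\min(\Bin(m,p),\nu)=mp-\Delta\ge\nu q$, substitution yields
\begin{equation}\label{eq:common}
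md_c=(1-r)(\omega-\nu pq)\ge0.
\end{equation}

Each user sends the sum of two independent codewords. The private one has symbols uniform on $\cC$ and carries $pr$ DoF. The common one has symbols of type $1$ and carries $d_c$ DoF. Each receiver decodes its own private message and all common messages, which is a MAC with $G+1$ sources.

Suppose first that the receiver has all $\nu$ antennas. Consider a set of sources containing the common messages of $\cJ\subseteq\cM$. Put $\theta=1$ if it contains the common message of user $0$, put $\theta=r$ if it contains only the private message of that user, and put $\theta=0$ otherwise. Let $i$ and $i_\cJ$ count the active users in $\cM$ and $\cJ$, and let $\chi$ indicate that user $0$ is active. Up to $O(\epsilon)$, the mutual information of this set divided by $\log P$ is at least
\[
F_\theta(|\cJ|)=\E\Big[\min\big(\nu,\ \chi\theta+(1-r)\min(i_\cJ,\nu)+r\min(i,\nu)\big)-r\min(i,\nu)\Big].
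\]
The subtracted term bounds the entropy of the private interference, by Lemma~\ref{lem:const}. For the first term, select $\min(i,\nu)$ active interferers, as many as possible from $\cJ$. Keep the common symbol of each selected user in $\cJ$ and the private symbol of each other selected user. If $\chi\theta>0$, keep also the type-$\theta$ symbol of user $0$. Discard the rest by (F3). If $i\ge\nu$, apply Lemma~\ref{lem:proj} with $\bH=v_0$. If $i<\nu$, the retained channel vectors are linearly independent, and (F2) reduces the claim to the scalar case of that lemma.

For fixed states, the expression in brackets is concave in $i_\cJ$ and hence submodular in $\cJ$. Its mean depends only on $|\cJ|$, so $F_\theta$ is concave. We need $F_\theta(b)-bd_c$ to be at least $0$, $pr$ and $d$ for $\theta=0,r,1$, respectively. By concavity it suffices to check $b=0$ and $b=m$. Using (\ref{eq:common}),
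\[
F_\theta(0)=p(1-q)\theta+pq\min(\theta,\nu(1-r)),\qquad F_\theta(m)-md_c=p(1-q)\theta+pq\nu(1-r).
\]
The first expression equals $0$, $pr$ and $d$ in the three cases, and the second is at least the first. Letting $\epsilon\to0$ settles $L=0$.

For $L\ge1$, apply (\ref{eq:nnc}) with $\hat Y=Y_R+\hat Z$. Its first term is the information just evaluated, up to $O(1)$. Its second term minus its first equals
\[
\h(Y|X_{\cK^c})-\h(Y,\hat Y|X_{\cK^c},X_R)\ge\big(\min(L,N)-Gp-O(\epsilon)\big)\log P.
\]
Here the relay's input alone gives the bound on the first entropy, and (F1) bounds the second by the mean number of active users. Since $Gp\le\min(L,N)$, the same DoF are achievable.

\subsection{A Coupling}

For a set $\cJ$, let $\mathsf Q_\cJ$ be the law of its active subset, conditioned on having at least $\nu$ elements.

\begin{lemma}\label{lem:coupling}
Let $\cM$ be any set of size $m>\nu$, and let $\sigma\sim\mathsf Q_\cM$. One can select a random $j\in\cM$ such that $j$ is uniform, $\sigma\setminus\{j\}$ has law $\mathsf Q_{\cM\setminus\{j\}}$ given $j$, and $\Pr(j|\sigma)\le1/\min(\nu,m-\nu)$.
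\end{lemma}

\begin{IEEEproof}
For $\nu\le x\le m$, put $w_x=\Pr(|\sigma|=x)$, $w_{>x}=\Pr(|\sigma|>x)$, and
\[
\tau_x=\frac{m-x+\nu w_\nu w_{>x}/w_x}{m-\nu w_\nu}.
\]
Then $\tau_\nu=1$ and $\tau_m=0$. For $x<m$ and $y\ge1$, the ratio
\[
\frac{w_{x+y}}{(m-x)w_x}=\Big(\frac p{1-p}\Big)^y\,\frac{\prod_{u=1}^{y-1}(m-x-u)^+}{\prod_{u=1}^y(x+u)}
\]
is nonincreasing in $x$. So is $\tau_x/(m-x)$, and hence $\tau_x\le(m-x)/(m-\nu)$.

Given $|\sigma|=x$, select a uniform inactive element with probability $\tau_x$, and a uniform active element otherwise. The bound on $\Pr(j|\sigma)$ follows. The remaining active set has size $x\in[\nu,m-1]$ with probability
\[
\tau_xw_x+(1-\tau_{x+1})w_{x+1}=\frac{(m-x)w_x+(x+1)w_{x+1}}{m-\nu w_\nu},
\]
which is proportional to $\binom{m-1}xp^x(1-p)^{m-1-x}$. Permutation symmetry gives the other claims.
\end{IEEEproof}

\subsection{Converse}

Give each receiver its full signal $D_l^n$, from which it can simulate its relay. For $\cJ\subseteq\cM$, write $B_\cJ(t)=\sum_{j\in\cJ}v_jX_{jt}+Z_{0t}$, and use the same notation for sets of slots. Let $T$ be the set of slots in which user $0$ is active. Let $T_\cJ\subseteq T$ consist of those in which at least $\nu$ users of $\cJ$ are also active. We bound the rates in two ways in terms of
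\[
\Gamma=\h\big(B_\cM(T_\cM)\,\big|\,B_\cM(T_\cM^c)\big).
\]

\emph{Step 1: the desired user.} By (F1), the slots outside $T_\cM$ give at most $np(1-q)\log P+O(n)$ of information about $W_0$. Given these, the slots of $T_\cM$ give at most $npq\nu\log P-\Gamma+O(n)$. Hence
\begin{equation}\label{eq:own}
nR_0\le np(1-q+\nu q)\log P-\Gamma+O(n).
\end{equation}

\emph{Step 2: the interferers.} Let $\alpha_j$ be the coordinate along $v_j/\|v_j\|$, and let $\beta_j$ be the component orthogonal to $v_j$. Put $C_\cJ(t)=\{t'<t\}\cup\{t'>t:t'\notin T_\cJ\}$. For fixed states and $t\in T_\cJ$, define
\[
e_{jt}(\cJ)=\h\big(\alpha_jB_\cJ(t)\,\big|\,\beta_jB_\cJ(t),\ B_\cJ(C_\cJ(t))\big).
\]
Set $e_{jt}(\cJ)=0$ for other $t$. We claim that, for $j\in\cM\setminus\cJ$,
\begin{equation}\label{eq:incr}
\h(B_{\cJ\cup\{j\}}^n)-\h(B_\cJ^n)\ge nR_j-\sum_t\E\,e_{jt}(\cJ)-O(n).
\end{equation}

Let $T'$ be the set of active slots of user $j$. The two signals in (\ref{eq:incr}) share the part $\Omega=(\beta_jB_\cJ(T'),B_\cJ(T'^c))$. The left side therefore equals
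\[
\h(\alpha_jB_{\cJ\cup\{j\}}(T')|\Omega)-\h(\alpha_jB_\cJ(T')|\Omega).
\]
Conditioning on the messages of $\cJ$ bounds the first term below by $\h(\|v_j\|X_j^n+Z^n)$. By (F2) and Fano's inequality at receiver $j$, this is at least $nR_j-O(n)$.

The second term depends on the states only through $T'$ and the activity of $\cJ$, because the encoders are local. \emph{Its mean is unchanged if we replace $T'$ by $T$.} After this replacement, apply the chain rule, first to the slots of $T\setminus T_\cJ$ and then to those of $T_\cJ$ in increasing order. In a slot of the first kind, $v_j$ lies outside the span of the active vectors of $\cJ$. So $\beta_jB_\cJ(t)$ determines $\alpha_jB_\cJ(t)$ up to noise of bounded variance, and the slot contributes $O(1)$. A slot of the second kind contributes at most $e_{jt}(\cJ)$. This proves (\ref{eq:incr}).

Let $\bar e_a$ be the average of $\sum_t\E\,e_{jt}(\cJ)$ over $|\cJ|=a$ and $j\in\cM\setminus\cJ$. It vanishes for $a<\nu$. Sum (\ref{eq:incr}) along a uniformly random ordering of $\cM$. Combine the result with $nR_0+\h(B_\cM^n)\le\h(D_0^n)+n$, and bound $\h(D_0^n)$ by (F1) and (\ref{eq:bin}). This gives
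\begin{equation}\label{eq:sum}
n\sum_gR_g\le n(Gp-\Delta-pq)\log P+\sum_{a=\nu}^{m-1}\bar e_a+O(n).
\end{equation}
If $G=\nu+1$, the sum on the right is empty and $\Delta=0$, so the proof is complete. Assume from now on that $m\ge2\nu$.

\emph{Step 3: comparison with $\Gamma$.} For fixed states and $t\in T_\cM$, let $\Gamma_t=\h(B_\cM(t)|B_\cM(C_\cM(t)))$, and let $\Gamma_t=0$ for other $t$. Then $\Gamma=\sum_t\E\,\Gamma_t$. Two inequalities hold for fixed states:
\begin{align}
e_{jt}(\cJ)&\le e_{jt}(\cM)&&\text{for }t\in T_\cJ,\label{eq:mono}\\
\sum_{j\in\mathcal I}e_{jt}(\cM)&\le\Gamma_t+O(1)&&\text{for }\mathcal I\subseteq\cM,\ |\mathcal I|=\nu.\label{eq:basis}
\end{align}
For (\ref{eq:mono}), condition on the messages of $\cM\setminus\cJ$ and note that $C_\cM(t)\subseteq C_\cJ(t)$. For (\ref{eq:basis}), expand $B_\cM(t)$ in the basis $(v_j)_{j\in\mathcal I}$. Up to a constant, $e_{jt}(\cM)$ is the entropy of the $j$-th coefficient given the other coefficients and $B_\cM(C_\cM(t))$. By the chain rule, these entropies sum to at most the joint conditional entropy.

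Fix $t$ and $\nu\le a<m$. Condition on $t\in T_\cM$, an event of probability $pq$, and let $\sigma\sim\mathsf Q_\cM$ be the set of interferers active at time $t$. Apply Lemma~\ref{lem:coupling} repeatedly, independently of all other slots, until a set $\cJ$ of $a$ users remains. Let $j$ be the first user removed. Then $(j,\cJ)$ is uniform, and given this pair, $\sigma\cap\cJ$ has law $\mathsf Q_\cJ$. So the mean of $e_{jt}(\cJ)$ in this experiment is the $t$-th term of $\bar e_a$ divided by $pq_a$.

Since $m\ge2\nu$, we have $\Pr(j|\sigma)\le1/\nu$. Any probability vector with entries at most $1/\nu$ is a mixture of uniform laws on $\nu$-element sets. By (\ref{eq:mono}) and (\ref{eq:basis}), the same mean is therefore at most $\E\,\Gamma_t/(\nu pq)+O(1)$. Summing over $t$ and $a$ and using (\ref{eq:bin}), we obtain
\[
\sum_{a=\nu}^{m-1}\bar e_a\le\frac{\Delta}{\nu pq}\,\Gamma+O(n).
\]

Insert this into (\ref{eq:sum}) and eliminate $\Gamma$ with (\ref{eq:own}). In terms of DoF,
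\[
\sum_gd_g+\frac{\Delta}{\nu pq}\,d_0\le Gp-pq+\frac{\Delta(1-q)}{\nu q}.
\]
Averaging over the choice of cell $0$ and solving for $\sum_gd_g$ gives (\ref{eq:finite}). \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:gain}}\label{app:cor}

Let $\Phi^{(1)}$ and $\Phi^{(2)}$ be the two terms of (\ref{eq:Phi}). Both are nondecreasing and submodular in $\cK$. For every active set, the increment caused by adding $\cK\setminus\cK'$ to $\cK\cap\cK'$ in the first term is at least that caused by adding it to $\cK'$ in the second. Hence
\[
\Phi^{(1)}(\cK)+\Phi^{(2)}(\cK')\ge\Phi^{(1)}(\cK\cap\cK')+\Phi^{(2)}(\cK\cup\cK').
\]
It follows that $\Phi_r$ is submodular. Since $\Phi_r(\emptyset)=0$, it defines a polymatroid, whose largest coordinate sum is $\Phi_r([K])$.

(i) We have $\Phi_r([K])\le\min(r\lambda,(1-r)N)\le\lambda N/(\lambda+N)$. Equality holds exactly when $r=N/(\lambda+N)$, $r\lambda_+\le(1-r)(N+L)$ and $r\lambda_-+L\ge(1-r)N$. The last two conditions are (\ref{eq:pool}).

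(ii) If the load is constant, (i) shows that $L=0$ is already optimal. Otherwise let $r\in(0,1)$ be optimal for $L=0$. Call the event $rM_\cA>(1-r)N$ an overload, and the reverse strict inequality an underload. At least one has positive probability. With $L\ge1$, the term $\Phi^{(1)}([K])$ exceeds $\mathsf{DoF}(0)$ if overloads occur, and $\Phi^{(2)}([K])$ does so if underloads occur. If both occur, we are done.

If only underloads occur, then $\mathsf{DoF}(0)=r\lambda$ and the first term equals $r'\lambda$ for all $r'$ near $r$. A small increase of $r$ makes both terms exceed $\mathsf{DoF}(0)$. If only overloads occur, then $\mathsf{DoF}(0)=(1-r)N$ and the second term equals $(1-r')N$ near $r$. A small decrease of $r$ has the same effect. \hfill$\blacksquare$

\end{document}
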